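# Learning Unranked Top-Down Tree Transducers in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the cost of learning deterministic top-down transducers with unranked output, the usual model of the top-down fragment of XSLT. The transducers may copy, delete, permute and concatenate, and may use regular look-ahead. We only bound their width, which counts how many variable-length translations of one input subtree can meet in one list of siblings.

For every fixed width, we show that these transducers are learnable from queries in time $N^{O(\sigma+1)}$. Here $N$ bounds the sizes of the target and the counterexamples, and $\sigma$ bounds the Strahler numbers of the output documents. The time is thus polynomial for documents of bounded depth, and $N^{O(\log N)}$ in general. A corresponding result holds in Gold's model. Both follow from a Myhill-Nerode type theorem.

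We then prove that the dependence on $\sigma$ is optimal, already for width two. Characteristic samples need total size $n^{\Omega(\sigma)}$ for targets of size $n$. Under standard cryptographic assumptions, query learning needs time $N^{\Omega(\sigma)}$, and time $N^{\Omega(\log N/\log\log N)}$ in general.

## 1 Introduction

A user who wants to convert XML documents can often supply examples of the conversion but cannot write the XSLT program. Lemay, Maneth and Niehren [14] and Boiret, Lemay and Niehren [5] laid a foundation for inferring such programs. They showed that deterministic top-down tree transducers (DTOPs) with a known top-down domain are learnable with polynomial resources in Gold's model [10].

DTOPs work on ranked trees, so each state produces exactly one tree. An XSLT template produces a list of trees, possibly empty, and adjacent lists are concatenated without any trace of their boundaries. This behaviour is captured by unranked top-down transducers [15, 16]. They are discussed in Section 2 of [5], where they are set aside in favour of DTOPs on encodings derived from a DTD. The encodings yield a strictly smaller class of transformations.

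In this paper we learn the unranked machines directly, under a bound $w$ on their width. The total number of copies of an input subtree remains unbounded. The cost of learning turns out to depend on the Strahler number of the output documents, which is at most their depth and at most the logarithm of their size. Let $n$ be the size of the target. The contributions are as follows.

1. **A Myhill-Nerode type theorem** (Theorem 8). We encode forests of Strahler number at most $\sigma$ by polynomials. Under this encoding, the residuals of the target span a space of dimension $n^{O((w+1)(\sigma+1))}$.
2. **Two learning algorithms** (Theorems 10 and 11). They use $n^{O((w+1)(\sigma+1))}$ examples in Gold's model, and that many equivalence queries in Angluin's model [1]. For fixed width, the query algorithm runs in quasi-polynomial time without any restriction on the documents.
3. **Lower bounds for width two** (Theorems 16 and 17). The exponent has to grow linearly with $\sigma$. Thus the polynomial-time learnability of ranked transducers does not carry over to unranked ones.

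Our hypotheses are executable programs, made of a weighted tree automaton and a decoder. In general they are not transducers. The lower bound for samples is unconditional and concerns their total size. The lower bound for queries assumes pseudorandom functions.

#### Related Work

The algorithms of [14, 5] infer the earliest normal form of [9], and were extended to regular domains in [4]. Learning with concatenation in the output was studied for non-copying tree-to-word transducers [13, 18], and for string transducers whose examples carry origin information [6]. Equivalence of unranked top-down transducers is decidable by the work of Seidl, Maneth and Kemper [21], who also encode outputs algebraically. Bounds on copying within lists of siblings are familiar from typechecking [16]. We know of no earlier learning algorithm for the class considered here.

Several of our tools are classical. Section 7.2 is the standard method for learning weighted automata [3, 11, 17]. Lemma 6 is a tree version of the halving argument for witness sets [12]. The Strahler number also governs the exponent in Ehrenfeucht and Haussler's algorithm for decision trees [8]. Repeating an input so that a finite automaton can simulate a space-bounded computation goes back to [20]. Making queries useless outside a set of valid inputs is the strategy of [2].

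#### Outline

Section 2 illustrates the ideas. Sections 3 and 4 define forests and transducers. Section 5 introduces the encoding, and Section 6 proves the Myhill-Nerode type theorem. Section 7 presents the learning algorithms, and Section 8 the lower bounds.

## 2 Illustration of Ideas

### 2.1 Example Transformation

Consider documents with labels $A$ and $B$, read through their first-child-next-sibling encoding. At every node we want to move the $B$-children in front of the $A$-children. This is done by the axiom $q_B\langle x_0\rangle\,q_A\langle x_0\rangle$, the rules

$$
\begin{aligned}
q_A(A(x_1,x_2))&\to A\big(q_B\langle x_1\rangle\,q_A\langle x_1\rangle\big)\;q_A\langle x_2\rangle,\\
q_A(B(x_1,x_2))&\to q_A\langle x_2\rangle,\\
q_A(\#)&\to\varepsilon,
\end{aligned}
$$

and the corresponding rules for $q_B$. At most two calls on any one input subtree occur in a list of siblings, so the width is two.

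### 2.2 Addresses of Output Nodes

For a DTOP, the address of an output node is settled as soon as the node is produced. In the example, the position of an $A$-node depends on how many trees $q_B$ will eventually produce. This can happen at every level of the output, so a complete address may depend on the output lengths of all states at once.

A single coordinate of an address depends on only $w$ such lengths. We therefore record how many output nodes have prescribed values in $c$ chosen coordinates. For small $c$, these counts have low linear dimension. They determine the output as soon as $c$ exceeds its Strahler number.

### 2.3 Hiding Information

For a bit $y$, let $t^y$ be the tree $t$ if $y=1$, and the empty forest otherwise. Then

$$g(\,0^{y}\;\;y\;\;\neg y\;\;0^{\neg y}\,)=g(0\;1\;0)$$

for both values of $y$. Each of the four parts depends on $y$, but their concatenation does not. By nesting this effect, we will build a transducer that reveals a secret bit only when many independent tests succeed.

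## 3 Preliminaries

Input trees are terms over a ranked alphabet $F$, and $\mathcal T_F$ is the set of these terms. We fix the maximal rank $\rho$ of $F$. For encodings of XML documents, $\rho=2$. Constants in $O$-notation may depend on $\rho$. A *context* $C$ is an input tree with exactly one hole $\square$, and $C[s]$ is obtained by putting $s$ into the hole. We write $|s|$ for the number of nodes.

The output alphabet $G$ is unranked, and we number its letters $1,\dots,|G|$. A *forest* is a possibly empty sequence $t=g_1(t_1)\cdots g_l(t_l)$, where $g_i\in G$ and the $t_i$ are forests. Its length is $\mathrm{len}(t)=l$. A *sibling list* is the list of all roots, or the list of all children of one node.

We identify a node with its address $u=(u_1,\dots,u_h)$, where $u_1$ selects a root, $u_2$ a child of that root, and so on. Its depth is $|u|=h$ and its label is $t[u]$. The *extent* of $t$ is the largest number that occurs as a depth or as a coordinate of an address. The empty forest has extent $0$.

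**Definition 1.** The *Strahler number* of the empty forest is $\mathrm{str}(\varepsilon)=0$. For $t=g_1(t_1)\cdots g_l(t_l)$ with $l\ge1$, let $e=\max_i\mathrm{str}(t_i)$. Then $\mathrm{str}(t)=e$ if exactly one index attains this maximum, and $\mathrm{str}(t)=e+1$ otherwise.

By induction, a nonempty forest $t$ has depth at least $\mathrm{str}(t)$ and at least $2^{\mathrm{str}(t)}$ leaves.

## 4 Unranked Top-Down Tree Transducers

### 4.1 Transducers

**Definition 2.** A *transducer* $M$ consists of:

- a finite set $Q$ of states;
- a complete deterministic bottom-up automaton $B$, the look-ahead, whose state on $s$ is written $B(s)$;
- for each state $p$ of $B$, an axiom $ax(p)$, which is a forest over $G$ whose leaves may also be calls $q\langle x_0\rangle$;
- for each $q\in Q$, each $f\in F$ of rank $j$ and all states $p_1,\dots,p_j$ of $B$, a forest $rhs(q,f,p_1,\dots,p_j)$ whose leaves may also be calls $q'\langle x_i\rangle$ with $1\le i\le j$;
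- a deterministic top-down automaton that recognizes the inspection domain $D\subseteq\mathcal T_F$.

The forest $M_q(f(s_1,\dots,s_j))$ is obtained from $rhs(q,f,B(s_1),\dots,B(s_j))$ by replacing each call $q'\langle x_i\rangle$ by the forest $M_{q'}(s_i)$. In the same way, $M(s)$ is obtained from $ax(B(s))$ by replacing $q\langle x_0\rangle$ by $M_q(s)$.

The transducer defines the transformation $\tau$ with $\tau(s)=M(s)$ for $s\in D$, and $\tau(s)=\bot$ otherwise. We give $\bot$ extent and Strahler number $0$. The *size* $n\ge2$ of the transducer is the total size of all its components, including the alphabets.

### 4.2 Width

We can run $M$ on a context $C$ by giving the hole a look-ahead state $p$ and leaving the calls on the hole unevaluated. The result is a forest $\xi(C,p)$ that may have leaves $q\langle\square\rangle$. Whenever $B(s)=p$,

$$M(C[s])=\xi(C,p)\big[\,q\langle\square\rangle\leftarrow M_q(s)\mid q\in Q\,\big].\tag{1}$$

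**Definition 3.** A state $q$ is *rigid* if $\mathrm{len}(M_q(s))=1$ for all $s$. The transducer has *width at most $w$* if every sibling list of every $\xi(C,p)$ contains at most $w$ calls to non-rigid states.

**Example 4.** The normal forms of [5] have width $0$, once their missing rules are filled with a leaf. A DTOP followed by first-child-next-sibling decoding has width at most $1$.

A non-deleting unranked transducer of copying width $w\ge1$, in the sense of [16], has width at most $w$. Its rule $(q,a)\to h$ becomes $q(a(x_1,x_2))\to h'\,q\langle x_2\rangle$, where $h'$ applies the states of $h$ to $x_1$, and we add $q(\#)\to\varepsilon$. Each of these rules has at most one call among its roots, so the number of calls in a sibling list never grows.

Outputs may be exponentially large. As in [5], we represent them by their minimal DAGs.

**Lemma 5.** If $M$ has size $n$ and width at most $w$, then $M(s)$ has extent at most $(w+2)n|s|$. Its minimal DAG has size polynomial in $n$, $w$ and $|s|$.

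*Proof.* The depth of $M(s)$ is at most $n(|s|+1)$. So is its number of distinct subtrees, since each is the value of a node of the axiom, or of a node of a right-hand side at some input node.

Fix a sibling list of $M(s)$. It starts as a sibling list in an axiom or right-hand side. Repeatedly replace the non-rigid calls in this list by their right-hand sides. The non-rigid calls on a given input node $v$ that are met in this process all belong to one sibling list of $\xi(C,p)$, where $C$ is $s$ with a hole at $v$ and $p$ is the look-ahead state there. Hence there are at most $w|s|$ replacements. The final list has at most $n(1+w|s|)$ entries, and each entry produces exactly one tree. $\square$

## 5 Polynomial Codes of Forests

Fix $c\ge1$ and commuting variables $E,Z,X_1,Y_1,\dots,X_c,Y_c$. For an address $u$ and $1\le k\le c$, put

$$\omega_k(u)=\sum_{j=1}^{|u|}X_k^{\,j}\,Y_k^{\,u_j}.$$

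The *code* of a forest $t$ is

$$\Phi_c(t)=1+\sum_{u\text{ node of }t}E^{t[u]}Z^{|u|}\,\omega_1(u)\cdots\omega_c(u),$$

and $\Phi_c(\bot)=0$. The coefficient of $E^gZ^h\prod_kX_k^{j_k}Y_k^{i_k}$ counts the nodes with label $g$ and depth $h$ that satisfy $u_{j_k}=i_k$ for all $k$. The degree in $E$ is at most $|G|$. The degree in every other variable is at most the extent of $t$.

Codes can be computed directly on DAGs. For $I\subseteq\{1,\dots,c\}$, write $X_I=\prod_{k\in I}X_k$ and $Y_I=\prod_{k\in I}Y_k$, and let $\Theta_I(t)=\sum_uE^{t[u]}Z^{|u|}\prod_{k\in I}\omega_k(u)$. Since $\omega_k(iu)=X_k(Y_k^i+\omega_k(u))$, we have

$$\Theta_I\big(g_1(t_1)\cdots g_l(t_l)\big)=Z\,X_I\sum_{i=1}^l\Big(E^{g_i}Y_I^{\,i}+\sum_{J\subseteq I}Y_{I\setminus J}^{\,i}\,\Theta_J(t_i)\Big).\tag{2}$$

To invert the encoding, we isolate one node at a time.

**Lemma 6.** Let $U$ be a nonempty set of nodes of $t$ that all have the same depth. There are $u\in U$ and a set of at most $\mathrm{str}(t)$ coordinates on which no other element of $U$ agrees with $u$.

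*Proof.* We use induction on $t=g_1(t_1)\cdots g_l(t_l)$. If $|U|=1$, no coordinate is needed. Suppose $|U|\ge2$. If $U$ lies within a single tree $g_i(t_i)$, then it lies within $t_i$. We apply the induction hypothesis there, using $\mathrm{str}(t_i)\le\mathrm{str}(t)$.

Otherwise $U$ meets at least two of the trees. By Definition 1, one of them satisfies $\mathrm{str}(t_i)<\mathrm{str}(t)$. The first coordinate separates the elements of $U$ in this tree from all the others. If more than one element remains, the induction hypothesis for $t_i$ isolates one of them with at most $\mathrm{str}(t)-1$ further coordinates. $\square$

**Proposition 7.** There is a decoding algorithm that returns $t$ when given $\Phi_c(t)$ with $\mathrm{str}(t)<c$. On any polynomial of degree at most $\delta$ in each variable, its time is polynomial in $(\delta+1)^c$ and the length of the coefficients.

*Proof.* On the zero polynomial, return $\bot$. Otherwise treat each label $g$ and depth $h\ge1$ separately. The coefficient of $E^gZ^h$ is

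$$\Psi=\sum_{u\in U}\omega_1(u)\cdots\omega_c(u),$$

where $U$ is the set of nodes with this label and depth.

View $\Psi$ as a polynomial in the variables of index less than $c$. The coefficient of $\prod_{k<c}X_k^{j_k}Y_k^{i_k}$ is the sum of $\omega_c(u)$ over those $u\in U$ with $u_{j_k}=i_k$ for all $k<c$. Its value at $X_c=Y_c=1$ is $h$ times the number of these nodes.

If $U$ is nonempty, some coefficient has value exactly $h$. Indeed, take the at most $c-1$ coordinates given by Lemma 6, and pad them to $c-1$ with coordinates of the same node. Any coefficient with value $h$ equals $\omega_c(u)$ for a single $u\in U$, and so displays the whole address $u$. Record $u$, subtract $\omega_1(u)\cdots\omega_c(u)$ from $\Psi$, and repeat.

Each round makes one coefficient zero for good, so $(\delta+1)^{2c}$ rounds suffice. On an arbitrary input, return $\bot$ if a step fails, if this number of rounds is exceeded, or if the recorded nodes do not form a forest. $\square$

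## 6 Residuals

Let $K_c$ be the field of rational functions over $\mathbb Q$ in the $2c+2$ variables. For a transformation $\tau$, put $\varphi_c(s)=\Phi_c(\tau(s))$. The *residual* of $\varphi_c$ at a context $C$ is the function $s\mapsto\varphi_c(C[s])$. Residuals depend only on $\tau$, not on the machine that defines it. In the next theorem, finite dimension takes the place of finite index.

**Theorem 8.** Let $\tau$ be defined by a transducer of size $n$ and width at most $w$. For every $c\ge1$, the residuals of $\varphi_c$ span a $K_c$-vector space of dimension at most

$$R_c=n^2\,(n+1)^{wc}\,(1+3^cn).$$

*Proof.* For a multiset $\Lambda$ of at most $w$ states, let $\mathrm{len}_\Lambda(s)=\sum_{q\in\Lambda}\mathrm{len}(M_q(s))$. Let $\mathcal Y_k$ be the $K_c$-span of the functions $s\mapsto Y_k^{\mathrm{len}_\Lambda(s)}$. There are at most $(n+1)^w$ such functions, and the constant $1$ is among them.

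Fix $C$ and $p$, and consider inputs $s$ with $B(s)=p$. By (1), every node of $M(C[s])$ comes from exactly one node $v$ of $\xi(C,p)$. We compute the contribution of $v$ to the code.

Let $v_1,\dots,v_e=v$ be the path from a root to $v$. Let $\mathrm{pos}_j(s)$ be one plus the number of trees produced by the left siblings of $v_j$. A sibling that is labelled in $G$, or is a rigid call, produces one tree. Hence $\mathrm{pos}_j(s)=a_j+\mathrm{len}_{\Lambda_j}(s)$, where $a_j$ and $\Lambda_j$ do not depend on $s$ and $|\Lambda_j|\le w$. In particular, $Y_k^{\mathrm{pos}_j}\in\mathcal Y_k$.

*Case 1: $v$ is labelled in $G$.* It yields one node, with address $(\mathrm{pos}_1,\dots,\mathrm{pos}_e)$. The value of $\omega_k$ on this address belongs to $\mathcal Y_k$. So the contribution of $v$ is a linear combination of functions

$$\prod_{k=1}^cY_k^{\mathrm{len}_{\Lambda'_k}(s)},\qquad|\Lambda'_1|,\dots,|\Lambda'_c|\le w.\tag{3}$$

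*Case 2: $v$ is a call $q\langle\square\rangle$.* For each node $u$ of $M_q(s)$, it yields a node of depth $e-1+|u|$ with address

$$(\mathrm{pos}_1,\dots,\mathrm{pos}_{e-1},\ \mathrm{pos}_e-1+u_1,\ u_2,\dots,u_{|u|}).$$

Put $\gamma_{k,1}(u)=1$, $\gamma_{k,2}(u)=Y_k^{u_1}$ and $\gamma_{k,3}(u)=\sum_{j=2}^{|u|}X_k^jY_k^{u_j}$. The value of $\omega_k$ on this address is

$$\Big(\sum_{j<e}X_k^jY_k^{\mathrm{pos}_j}\Big)\gamma_{k,1}(u)+\Big(X_k^eY_k^{\mathrm{pos}_e-1}\Big)\gamma_{k,2}(u)+\Big(X_k^{e-1}\Big)\gamma_{k,3}(u).$$

The three factors in parentheses belong to $\mathcal Y_k$ and do not depend on $u$. Multiply these expressions over $k$, expand, and sum over $u$. The contribution of $v$ becomes a linear combination of products of a function (3) with one of the at most $3^cn$ functions

$$s\mapsto\sum_{u\text{ node of }M_q(s)}E^{M_q(s)[u]}\,Z^{|u|}\prod_{k=1}^c\gamma_{k,\eta_k}(u),\qquad q\in Q,\ \eta\in\{1,2,3\}^c.\tag{4}$$

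It remains to account for look-ahead and inspection. If the top-down automaton fails inside $C$, the residual is zero. Otherwise it reaches the hole in some state $\pi$, and $C[s]\in D$ holds exactly when $s$ is accepted from $\pi$. Thus every residual is a linear combination of products of three factors:

- the indicator that $B(s)=p$ and that $s$ is accepted from $\pi$;
- a function (3);
- the constant $1$ or a function (4).

There are at most $R_c$ such products, and they do not depend on $C$. $\square$

The theorem makes no assumption on Strahler numbers. They matter only when a code is decoded.

## 7 Learning from Examples

### 7.1 Learning Models

The alphabets are known to the learner. A *sample* for $\tau$ is a finite set of examples $(s,\tau(s))$ with $s\in D$. In Gold's model, the learner must succeed on every sample for $\tau$ that contains a suitable *characteristic* sample. As in [5], this learner is given the automaton for $D$.

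In Angluin's model, the learner is not given $D$. It may ask *translation queries*, which return $\tau(s)$ for a chosen $s$. It may also ask *equivalence queries*, which either confirm a hypothesis or return a pair $(s,\tau(s))$ on which the hypothesis is wrong. It stops when a hypothesis is confirmed.

### 7.2 Observation Tables

Let $\varphi$ be any function from $\mathcal T_F$ to a field. A *table* for $\varphi$ consists of trees $s_1,\dots,s_r$ and contexts $C_1,\dots,C_r$ such that the matrix $H=(\varphi(C_l[s_i]))_{i,l}$ is invertible. We allow $r=0$. The number $r$ is at most the dimension of the span of the residuals. Define

$$\kappa(s)=\big(\varphi(C_1[s]),\dots,\varphi(C_r[s])\big)H^{-1},\qquad\Delta(s,C)=\varphi(C[s])-\sum_i\kappa(s)_i\,\varphi(C[s_i]).$$

Adding $s$ and $C$ to the table multiplies its determinant by $\Delta(s,C)$. We say that $(s,C)$ *extends* the table if $\Delta(s,C)\ne0$.

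The table defines a weighted tree automaton $\mathcal A$ by

$$\mu(f(t_1,\dots,t_j))=\sum_{i_1,\dots,i_j}\mu(t_1)_{i_1}\cdots\mu(t_j)_{i_j}\;\kappa(f(s_{i_1},\dots,s_{i_j})),\qquad\mathcal A(s)=\sum_i\mu(s)_i\,\varphi(s_i).$$

To build it, one needs $\varphi$ on the trees $s_i$, $C_l[s_i]$ and $C_l[f(s_{i_1},\dots,s_{i_j})]$. We call these the *entries* of the table. There are at most $r+r^2+|F|\,r^{\rho+1}$ of them.

**Lemma 9.** If $\mathcal A(s)\ne\varphi(s)$, then the table is extended by $(s,\square)$ or by a pair

$$\big(t_a,\ C_l[f(s_{i_1},\dots,s_{i_{a-1}},\square,t_{a+1},\dots,t_j)]\big),$$

where $f(t_1,\dots,t_j)$ is a subtree of $s$ and $1\le a\le j$.

*Proof.* Suppose that $\Delta$ vanishes on all these pairs. Replacing $t_1,\dots,t_j$ one after the other gives, for every $l$,

$$\varphi(C_l[f(t_1,\dots,t_j)])=\sum_{i_1,\dots,i_j}\kappa(t_1)_{i_1}\cdots\kappa(t_j)_{i_j}\,\varphi(C_l[f(s_{i_1},\dots,s_{i_j})]).$$

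After multiplication by $H^{-1}$, this says that $\kappa$ satisfies the recursion for $\mu$ on all subtrees of $s$. Hence $\mu(s)=\kappa(s)$. Now $\Delta(s,\square)=0$ gives $\mathcal A(s)=\varphi(s)$. $\square$

### 7.3 Characteristic Samples

**Theorem 10.** There is a learner that takes $\sigma$, an automaton for $D$ and a sample, and runs in time $N^{O(\sigma+1)}$, where $N$ is the size of its input. For every transducer of size $n$, width at most $w$ and domain $D$, there is a sample $S$ with

$$n^{O((w+1)(\sigma+1))}$$

examples and the following property. On every sample for $\tau$ that contains $S$, the learner returns a program that computes $\tau(s)$ for all $s$ with $\mathrm{str}(\tau(s))\le\sigma$. This program runs in time $(N|s|)^{O(\sigma+1)}$. For monadic inputs, the displayed bound also holds for the total size of $S$.

*Proof.* Let $c=\sigma+1$ and $\varphi=\varphi_c$. Order the pairs $(s,C)$ by total size, and then lexicographically. Starting from the empty table, repeatedly add the least extending pair. By Theorem 8, this *ideal run* ends after at most $R_c$ steps. By Lemma 9, its final automaton computes $\varphi$. Let $S$ consist of the examples for those entries of the final table that lie in $D$.

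The learner imitates this run. It knows $\varphi$ on the inputs of its sample, and it knows that $\varphi$ is zero outside $D$. It calls a pair $(s,C)$ *available* if $s$ is a subtree of a sample input, $C$ is a context of a sample input, and $\varphi$ is known on $C[s]$, on all $C_l[s]$ and on all $C[s_i]$. It adds the least available extending pair as long as there is one. It then returns $\mathcal A$ followed by the decoder of Proposition 7. It fails if the value of an entry is unknown.

Suppose that the sample contains $S$ and that the learner has followed the ideal run so far. Let $(s,C)$ be the next pair of that run. The trees $C[s]$, $C_l[s]$ and $C[s_i]$ are entries of the final table, so their values are known. If $C[s]\in D$, then both $s$ and $C$ occur in the sample. Otherwise $\varphi(C[s])=0$, and $\Delta(s,C)\ne0$ forces some $C_l[s]$ and some $C[s_i]$ to lie in $D$. Again both occur in the sample. So the pair is available, and no smaller pair extends the table. The learner therefore reproduces the ideal run, and Proposition 7 gives correctness.

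There are at most $N^2$ candidate pairs. There are at most $N$ rounds, since the trees $s_i$ are distinct. All computations use (2) and determinants of polynomials in $2c+2$ variables of degree $N^{O(1)}$. With dense representations, they take time $N^{O(c)}$. The same estimate, with $N|s|$ in place of $N$, applies to evaluating $\mathcal A(s)$ over the common denominator $(\det H)^{|s|}$ and decoding it.

For monadic inputs, consider the span of the functions $C\mapsto\varphi(C[s])$ with $|s|\le i$. Once this span is the same for $i$ and $i+1$, it never grows again. So trees of size at most $R_c$ span all these functions. In the same way, contexts of size at most $R_c$ span all residuals. Since $\Delta$ is linear in each of these two functions, a least extending pair has total size at most $2R_c$. Lemma 5 then bounds the size of $S$. $\square$

If all outputs of $\tau$ have depth at most $\sigma$, the sample identifies $\tau$ on all inputs. For fixed $w$ and $\sigma$, the resources are then polynomial in the sense of [5].

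### 7.4 Learning Algorithm

Dense multivariate arithmetic on a table of size $R_c$ would put $c^2$ into the exponent. The query algorithm avoids this by computing along lines.

**Theorem 11.** There is a deterministic query learner that identifies every transformation defined by a transducer of finite width. It is given neither the size $n$ nor the width $w$ of the target. Suppose that, up to some moment, all counterexamples have inputs of size at most $m$ and outputs of Strahler number at most $\sigma$. Then, up to that moment, the learner has used

$$n^{O((w+1)(\sigma+1))}\ \text{ equivalence queries and }\ (nm)^{O((w+1)(\sigma+1))}\ \text{ time}.$$

Each hypothesis so far can be tested against a pair $(s,t)$ in time polynomial in $|t|$ and $(nm|s|)^{(w+1)(\sigma+1)}$.

*Proof.* The learner stores integers $c$ and $\beta$, a table for $\varphi_c$, and a point $a\in\mathbb Z^{2c+2}$ at which $\det H$ is nonzero. Initially $c=1$, $\beta=|G|$, the table is empty and $a=0$. The outputs for all entries are obtained by translation queries.

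For $b\in\mathbb Z^{2c+2}$, let $\varphi^b(s)\in\mathbb Z[T]$ be the restriction of $\varphi_c(s)$ to the line $a+T(b-a)$. The current table is also a table for $\varphi^b$ over $\mathbb Q(T)$, because its determinant is nonzero at $T=0$. Let $\mathcal A^b$ be the resulting automaton.

*Hypothesis.* On input $s$, put $\delta=\beta|s|$. For each $b$ in the grid $\{0,\dots,\delta\}^{2c+2}$, compute $\mathcal A^b(s)$ and evaluate it at $T=1$. Return $\bot$ if there is a pole. Otherwise interpolate these values by a polynomial of degree at most $\delta$ in each variable, and decode it.

*Update.* On a counterexample $(s,\tau(s))$, the learner executes the first case that applies.

1. If $\mathrm{str}(\tau(s))\ge c$, set $c=\mathrm{str}(\tau(s))+1$, empty the table and set $a=0$.
2. If the extent of $\tau(s)$ exceeds $\beta|s|$, double $\beta$.
3. Otherwise find a grid point $b$ with $\mathcal A^b(s)\ne\varphi^b(s)$. Extend the table by Lemma 9, applied to $\varphi^b$. The new determinant is a nonzero polynomial in $T$. Take the least natural number $T_0$ that is not a root, and replace $a$ by $a+T_0(b-a)$.

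In case 3, the polynomial $\varphi_c(s)$ has degree at most $\delta$ in each variable. If $\mathcal A^b(s)=\varphi^b(s)$ held for all grid points, the interpolation would give $\varphi_c(s)$. The hypothesis would then be correct on $s$, by Proposition 7. Hence $b$ exists. The enlarged determinant over $K_c$ is nonzero at the new point $a$, so the invariant is kept.

*Number of rounds.* We always have $c\le\sigma+1$, so case 1 occurs at most $\sigma$ times. By Lemma 5, $\beta\le2(w+2)n$, which bounds the occurrences of case 2. By Theorem 8, case 3 occurs at most $R_c$ times for each value of $c$.

*Time.* Put $R=R_{\sigma+1}$. The trees of the table are subtrees of counterexamples. Each new context exceeds an earlier one by $O(m)$ nodes. Thus all queried trees have size $O(Rm)$. By Lemma 5, the answers have extent and DAG size polynomial in $R$, $m$ and $w$. Lemma 9 lists $O(mR^\rho)$ pairs to try.

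We compute $\varphi^b$ from an answer by evaluating (2) on its DAG directly in $\mathbb Z[T]$. The degrees are polynomial in $R$, $m$ and $w$. Since $T_0$ is at most the degree of the determinant, each update adds only logarithmically many bits to the coordinates of $a$. So all coefficients have polynomial length, and linear algebra over $\mathbb Q(T)$ takes polynomial time. Each $\mathcal A^b(s)$ is computed over the common denominator $(\det H)^{|s|}$, restricted to the line. Finally, the grid has $(\beta|s|+1)^{2c+2}$ points. This gives both time bounds.

*Termination.* The procedure stops if the Strahler numbers of the counterexamples stay bounded. To make it stop in all cases, we add one step. Whenever $c$ increases, the learner submits every transducer with a binary description of at most $c$ bits, and ignores the counterexamples to these queries. This costs $2^{O(\sigma+1)}$ further queries, and it reaches the target if $c$ keeps growing. Such a transducer is tested against $(s,t)$ by computing the sizes of its outputs on all subtrees of $s$, and unfolding the result only if its size is $|t|$. $\square$

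**Corollary 12.** For every fixed width, transducers are learnable from queries in time $N^{O(\log N)}$, where $N$ bounds the size of the target and the numbers of nodes of the counterexamples. The time is polynomial if the outputs of the counterexamples have bounded depth.

*Proof.* A forest with at most $N$ nodes has Strahler number at most $\log_2N$, and at most its depth. $\square$

## 8 Lower Bounds

In this section the transducers have neither look-ahead nor inspection, so they are defined on all inputs. Their inputs are binary words, viewed as monadic trees that end in $\#$. Their output alphabet is $\{g,0,1\}$. Let $\mathcal W$ be the class of these transducers with width at most two. Let $\mathcal W_\sigma$ be the subclass in which all outputs have Strahler number at most $\sigma$.

### 8.1 Templates

Fix integers $k_1,\dots,k_h\ge2$, called fan-outs. A *complete tree* of level $0$ is a leaf $0$ or $1$. A complete tree of level $i$ is a node $g$ whose children are $k_i$ complete trees of level $i-1$. A *frame* consists of the fan-outs and one complete tree $O_i$ of each level $i<h$. The trees $O_i$ are its *paddings*.

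A *template* of level $0$ is a leaf $0$ or $1$. A template of level $i\ge1$ has one of the forms

$$g(P_1\cdots P_{k_i})\qquad\text{or}\qquad g\big(O_{i-1}^{\,\ell}\;P_1\cdots P_{k_i-1}\;O_{i-1}^{\,\neg\ell}\big).$$

Here the $P_j$ are templates of level $i-1$, and $\ell$ is a literal, that is, a Boolean variable or its negation. The two optional paddings do not count as subtemplates. Under an assignment $z$, exactly one of them is present. So a template $U$ of level $i$ evaluates to a complete tree $U(z)$ of level $i$.

A *loose* template may also use a literal as a template of level $0$. Suppose that two templates differ only in their subtemplates of level $0$, and let $y$ be a new variable. Then one loose template evaluates like the first when $y=0$ and like the second when $y=1$. It has $y$ or $\neg y$ at the leaves where they differ.

**Lemma 13.** Let $U$ and $V$ be templates of level $h$ in a frame with fan-outs $k_1,\dots,k_h$, and let $y$ be a new variable. There is a template $W$ of level $h+2$, in a frame with fan-outs $2,k_1,\dots,k_h,2h+3$, such that for all $z$,

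$$W(z,0)=W(z,1)\iff U(z)=V(z).$$

*Proof.* Choose any complete tree $O_h$ of level $h$. For $0\le i\le h$, obtain $U^{[i]}$ from $U$ by replacing every subtemplate of level $i$ by $O_i$. Put $U^{[-1]}=U$, and define $V^{[i]}$ in the same way. Then $U^{[h]}=V^{[h]}=O_h$.

We claim that $U^{[i-1]}$ has the same values as a template that differs from $U^{[i]}$ only at level $0$. For $i=0$ this is immediate. For $i\ge1$, every level-$i$ subtemplate of $U^{[i-1]}$ evaluates to

$$O'=g(O_{i-1}\cdots O_{i-1}),$$

whichever padding is present. So $U^{[i-1]}$ has the same values as $U$ with all level-$i$ subtemplates replaced by $O'$. The trees $O'$ and $O_i$ differ only in their leaves, which proves the claim.

Hence, for $0\le i\le h$, there are loose templates $A_i$ and $B_i$ with

$$A_i=\begin{cases}U^{[i-1]}&\text{if }y=1,\\U^{[i]}&\text{if }y=0,\end{cases}\qquad B_i=\begin{cases}V^{[i]}&\text{if }y=1,\\V^{[i-1]}&\text{if }y=0,\end{cases}$$

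as functions of $z$. Consider

$$W^\circ=g\big(O_h^{\,y}\;A_h\cdots A_0\;B_0\cdots B_h\;O_h^{\,\neg y}\big).$$

The children of its root evaluate to

$$
\begin{aligned}
U^{[h]}\cdots U^{[0]}\;\;U\;\;V^{[0]}\cdots V^{[h]}&\qquad\text{if }y=1,\\
U^{[h]}\cdots U^{[0]}\;\;V\;\;V^{[0]}\cdots V^{[h]}&\qquad\text{if }y=0.
\end{aligned}
$$

So $W^\circ$ has the required property, but it is loose.

Let $\theta$ be the injective map on trees that replaces each leaf $0$ by $g(1\,0)$ and each leaf $1$ by $g(0\,1)$. Apply $\theta$ to all constant leaves of $W^\circ$, including those inside paddings. Replace each literal leaf $\ell$ by $g(0^\ell\,1\,0^{\neg\ell})$. The result $W$ is a template in the frame with paddings $0,\theta(O_0),\dots,\theta(O_h)$. It satisfies $W(z,y)=\theta(W^\circ(z,y))$, which proves the lemma. $\square$

**Proposition 14.** For every $d\ge1$, there is a template $W_d$ of level $2d$ and size $O((8d)^d)$ such that

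$$W_d(z_1,\dots,z_{d-1},0)\ne W_d(z_1,\dots,z_{d-1},1)\iff z_1=\dots=z_{d-1}=1.$$

*Proof.* Start with the leaves $U_0=1$ and $V_0=0$. Let $W_{j+1}$ be given by Lemma 13 for $U_j$, $V_j$ and $y=z_{j+1}$. Put $U_{j+1}=W_{j+1}$. Let $V_{j+1}$ be $W_{j+1}$ with $z_{j+1}$ set to $0$, which is a template in the same frame. By induction, $U_j(z)\ne V_j(z)$ holds exactly when $z_1=\dots=z_j=1$. Lemma 13 then gives the equivalence.

A value of $W_d$ has $\prod_{j<d}2(4j+3)\le(8d)^d$ leaves, and at most twice as many nodes. Writing both copies of every padding at most doubles this number. $\square$

**Lemma 15.** Let $\mathcal B_1,\dots,\mathcal B_d$ be complete DFAs over $\{0,1\}$ with at most $\nu$ states each. There is a transducer in $\mathcal W_{2d}$ of size $O(\nu(8d)^d)$ that maps each word to $W_d(z_1,\dots,z_d)$, where $z_j=1$ exactly when $\mathcal B_j$ accepts the word.

*Proof.* Take $W_d$ as the axiom, with each optional padding $O^\ell$ replaced by a call. If $\ell$ is a literal of $z_j$, this call runs its own copy of $\mathcal B_j$ along the input without producing output. At $\#$ it produces $O$ or $\varepsilon$, according to the value of $\ell$. Every sibling list contains at most two calls. Every output is a complete tree of level $2d$, and so has Strahler number $2d$. $\square$

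### 8.2 Size of Characteristic Samples

**Theorem 16.** Fix $\sigma\ge4$ and any Gold-style learner for $\mathcal W_\sigma$, with any kind of hypotheses and unlimited time. For all large $n$, there is a target of size at most $n$ for which every characteristic sample contains an input of size $\Omega(n^{\lfloor\sigma/2\rfloor-1})$.

*Proof.* Let $d=\lfloor\sigma/2\rfloor$. For large $\nu$, choose distinct primes $p_1,\dots,p_{d-1}$ between $\nu$ and $2\nu$. For $j<d$, let $\mathcal B_j$ accept the words whose length is $-1$ modulo $p_j$. Apply Lemma 15 twice, once with a DFA $\mathcal B_d$ that accepts everything and once with one that accepts nothing.

The two transducers have size $O(\nu)$. By Proposition 14 they are inequivalent, but they agree on all input trees with fewer than $p_1\cdots p_{d-1}\ge\nu^{d-1}$ nodes. Suppose that both had characteristic samples made of such inputs. The union of these samples would be a sample for both targets, and the learner would have to return both transformations on it. $\square$

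Together with the monadic case of Theorem 10, this shows that the total size of characteristic samples for $\mathcal W_\sigma$ is $n^{\Theta(\sigma)}$.

### 8.3 Learning with Queries

We say that a query learner *runs in time $T(N)$* if the following holds. As long as the target and all counterexamples so far have size at most $N$, the learner has made at most $T(N)$ steps. Moreover, each of its hypotheses so far can be tested in $T(N)$ steps against any pair of size at most $N$. Sizes now count the nodes of uncompressed trees. The hypotheses are otherwise unrestricted.

We assume a family of pseudorandom functions $f_K:\{0,1\}^\lambda\to\{0,1\}$ in which each $f_K$ has a branching program of size $\lambda^{O(1)}$. Such families exist if the decisional Diffie-Hellman assumption holds, or if factoring Blum integers is hard [19].

**Theorem 17.**

1. If such a family is secure against polynomial time, then there is $\gamma>0$ such that, for every $\sigma\ge8$, no query learner for $\mathcal W_\sigma$ runs in time $O(N^{\gamma\sigma})$. In particular, $\mathcal W$ is not learnable in polynomial time.
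2. If it is secure against time $\lambda^{O(\log\lambda)}$, then no query learner for $\mathcal W$ runs in time $N^{o(\log N/\log\log N)}$.

*Proof.* Let $S=\lambda^{O(1)}$ bound the size of the branching programs, and let $b=\lceil\log_2\lambda\rceil$. Let $d\ge3$ satisfy $(8d+8)^{d+1}\le\lambda$. We restrict $f_K$ to arguments $x\in\{0,1\}^{db}$ by padding them with zeros.

*The target.* Divide a word of length $Sdb$ into $S$ blocks, and each block into $d$ segments of $b$ bits. For $j\le d$, let $\mathcal B_j$ accept the words of this length in which all blocks have the same $j$-th segment. It stores one segment and its position in the word, so it has $O(Sdb\,2^b)$ states. All $d$ automata accept a word exactly when it is a repetition $x^S$ of a single block.

Let $\mathcal B_{d+1}$ simulate one step of the branching program of $f_K$ on each block. It has $O(S^2db)$ states, and it accepts $x^S$ exactly when $f_K(x)=1$.

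Lemma 15 yields a target $\tau_K$ in $\mathcal W_{2d+2}$. There is a constant $e$, independent of $d$, such that this target and all pairs $(x^S,\tau_K(x^S))$ have size at most $\lambda^e$. By Proposition 14, the target has two properties:

- On a word that is not of the form $x^S$, the output does not depend on $\mathcal B_{d+1}$. It can be computed without $K$.
- On $x^S$, the output is one of two fixed distinct trees, selected by $f_K(x)$.

*The distinguisher.* Suppose that a learner satisfies $T(\lambda^e)\le\lambda^{d/2}$. Given an oracle in place of $f_K$, run the learner for at most $\lambda^{d/2}$ steps. Answer its translation queries by the two properties above.

On an equivalence query, draw $\lambda$ independent uniform blocks $x$. Test the hypothesis on each $x^S$ against the output selected by the oracle. If a test fails, return that pair as a counterexample. If all tests succeed, answer "pseudorandom". Answer "random" if the learner stops, or if the learner or a test exceeds $\lambda^{d/2}$ steps. The total time is $\lambda^{O(d)}$.

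If the oracle is $f_K$, this is a legal interaction with the target $\tau_K$. The learner cannot stop without a confirmed hypothesis, and it cannot exceed its time bound. So some hypothesis passes all its tests, and the answer is "pseudorandom".

Suppose that the oracle is a uniformly random function. It is evaluated on at most $(\lambda+1)\lambda^{d/2}$ blocks, which is at most half of all $2^{db}\ge\lambda^d$ blocks when $\lambda$ is large. Given the past, each drawn block is therefore new with probability at least $1/2$. On a new block, the test fails with probability at least $1/2$. So the answer "pseudorandom" has probability at most $\lambda^{d/2}(3/4)^\lambda$, which tends to zero.

*Choice of parameters.* For (1), take $d=\lfloor\sigma/2\rfloor-1$ and $\gamma=1/(8e)$. Then $2d+2\le\sigma\le3d$, and $T(\lambda^e)=O(\lambda^{3d/8})\le\lambda^{d/2}$ for large $\lambda$. The distinguisher runs in polynomial time, a contradiction.

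For (2), take $d=\lfloor\log_2\lambda/(2\log_2\log_2\lambda)\rfloor$. For large $\lambda$, the condition on $d$ holds and $T(\lambda^e)=\lambda^{o(d)}\le\lambda^{d/2}$. The distinguisher runs in time $\lambda^{O(\log\lambda)}$, again a contradiction. $\square$

## 9 Conclusions

Unranked top-down transducers of bounded width can be learned without origin information and without an encoding of the output. For each fixed width $w\ge2$, the exponent of the learning time is linear in the Strahler number of the output documents, and under a standard cryptographic assumption no learner does better. In terms of document size, the time lies between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$. The hard instances use only one feature that DTOPs lack: a state may produce nothing instead of one tree.

Several questions remain open. Templates of size $2^{O(d)}$ in Proposition 14 would remove the factor $\log\log N$. We do not know whether width one admits a polynomial-time learner, and our upper bound does not cover unbounded width. It would also be useful to obtain hypotheses that are themselves transducers, and can therefore be read as XSLT programs.

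#### References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Inform. and Comput.*, 75(2), 1987.

[2] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. System Sci.*, 50(2), 1995.

[3] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[4] A. Boiret, A. Lemay and J. Niehren. Learning top-down tree transducers with regular domain inspection. In *ICGI*, 2016.

[5] A. Boiret, A. Lemay and J. Niehren. A learning algorithm for top-down tree transducers. Preprint hal-01357627, 2017.

[6] M. Bojańczyk. Transducers with origin information. In *ICALP*, 2014.

[7] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2), 1997. (The two-target argument used for Theorem 16 appears there.)

[8] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. and Comput.*, 82(3), 1989.

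[9] J. Engelfriet, S. Maneth and H. Seidl. Deciding equivalence of top-down XML transformations in polynomial time. *J. Comput. System Sci.*, 75(5), 2009.

[10] E. M. Gold. Complexity of automaton identification from given data. *Inform. and Control*, 37, 1978.

[11] A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, 2006.

[12] E. Kushilevitz, N. Linial, Y. Rabinovich and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, 73(2), 1996.

[13] G. Laurence, A. Lemay, J. Niehren, S. Staworko and M. Tommasi. Learning sequential tree-to-word transducers. In *LATA*, 2014.

[14] A. Lemay, S. Maneth and J. Niehren. A learning algorithm for top-down XML transformations. In *PODS*, 2010.

[15] S. Maneth and F. Neven. Structured document transformations based on XSL. In *DBPL*, 1999.

[16] W. Martens, F. Neven and M. Gyssens. On typechecking top-down XML transformations: fixed input or output schemas. arXiv:cs/0606094, 2006.

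[17] I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16, 2015.

[18] M. Mayer, J. Hamza and V. Kuncak. Polynomial-time proactive synthesis of tree-to-string functions from examples. arXiv:1701.04288, 2017.

[19] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2), 2004.

[20] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. System Sci.*, 41(3), 1990.

[21] H. Seidl, S. Maneth and G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. In *FOCS*, 2015.
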